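\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\title{\bf A Cube-Root Law for Communication in Federated Temporal-Difference Learning via Inexact Local Resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadiev, Kovalev and Richt\'arik (2022) explained the benefit of local gradient steps by viewing them as an inexact proximal step inside a primal-dual method. We use this idea to determine the communication complexity of federated temporal-difference (TD) learning in arbitrarily heterogeneous environments, where the update is not a gradient. Let $d$ be the number of features, $\gamma$ the discount factor, $\nu$ a lower bound on the spectrum of the feature covariance, and $\mu=(1-\gamma)\nu$. Existing guarantees with linear speedup in the number $n$ of clients require order $\mu^{-1}$ rounds or more, and operator splitting gives $\mu^{-1/2}$. Our method needs $\widetilde\cO\big((1-\gamma)^{-1/2}+(n\mu)^{-1/3}\big)$ rounds and retains linear speedup under Markovian sampling. We prove a lower bound of $\Omega(\min\{d,(n\mu)^{-1/3}\})$ for all randomized protocols whose clients do not depend on the choice of basis in feature space. For such protocols the worst-case complexity is therefore $\widetilde\Theta(\min\{d,\mu^{-1/3}\})$. We also show that this rate cannot be attained without local steps.
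\end{abstract}

\section{Introduction}

TD learning with linear features \cite{Sutton,TVR} is the basic method for evaluating a policy from experience. In its federated form, several clients act in their own environments, take TD steps on their own data, and occasionally exchange parameter vectors with a server. The hope is that $n$ clients each need $n$ times fewer samples, a property called \emph{linear speedup}, while communicating rarely.

\subsection{Towards optimal communication in federated policy evaluation}

Linear speedup was established for identical environments in \cite{Khodadadian}. When the environments differ, local steps introduce a bias \cite{Doan,Wang}, and removing it by frequent averaging costs a number of rounds polynomial in the inverse accuracy. The SCAFFLSA method of Mangold et al.\ \cite{Mangold} corrects the bias with control variates; see \cite{Zhu} for Markovian data. Its round bound is logarithmic in the accuracy, but grows at least linearly with the condition number.

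In convex minimization, one would now add momentum to a large-batch method and obtain the square root of the condition number. This route is closed for TD, since momentum does not accelerate general contractions \cite{Goyal,ParkRyu}. We address the resulting question:
\begin{quote}\em
How many rounds does heterogeneous federated TD learning need, and can this number be attained together with linear speedup?
\end{quote}

\subsection{Problem formulation}

Client $i\in\{1,\dots,n\}$ has a Markov chain with kernel $p_i$ and stationary law $\pi_i$, and a reward function $r_i$. The clients share a feature map $\phi$ with values in $\R^d$ and a discount factor $\gamma\in[0,1)$. Write $\E_i$ for expectation over $s\sim\pi_i$, $s'\sim p_i(s,\cdot)$, and abbreviate $\phi=\phi(s)$, $\phi'=\phi(s')$, $r=r_i(s)$. Let
\begin{equation}\label{eq:data}
A_i=\E_i\big[\phi(\phi-\gamma\phi')^\top\big],\qquad b_i=\E_i[r\phi],\qquad C_i=\E_i\big[\phi\phi^\top\big],
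\end{equation}
and let $A,b,C$ be their averages over the clients. As in \cite{Doan,Mangold}, the goal is to find the federated TD fixed point $x^\star$, defined by
\begin{equation}\label{eq:main}
Ax^\star=b .
\end{equation}

\begin{assumption}\label{as:bounded}
$\|\phi(s)\|\le1$ and $|r_i(s)|\le 1$ for all $s$ and $i$.
\end{assumption}

\begin{assumption}\label{as:cover}
$C\succeq\nu I$ for a known $\nu>0$.
\end{assumption}

The environments need not be similar, and each $C_i$ may be singular. Put
\[
H=\frac1{1-\gamma},\qquad \mu=(1-\gamma)\nu .
\]
Taking traces shows that $d\nu\le1$. For a matrix $N$ with positive definite symmetric part, write $\|v\|_N^2=v^\top Nv$. Stationarity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:norms}
\mu\|v\|^2\le \|v\|_C^2/H\le\|v\|_A^2\le2\|v\|^2 .
\end{equation}
We call $x$ an \emph{$\varepsilon$-solution} if $\|x-x^\star\|_A\le\varepsilon\|x^\star\|_A$. By \eqref{eq:norms}, using the Euclidean error or the value error $\|\cdot\|_C$ instead changes only the logarithms in our upper bounds.

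In one \emph{round}, each client receives at most two vectors in $\R^d$ from the server and returns at most two. Note that $d$ rounds always suffice, since the clients can upload $A_i$ and $b_i$.

\subsection{Local steps as an inexact prox}

ProxSkip \cite{ProxSkip} showed that local gradient steps can accelerate communication. Sadiev, Kovalev and Richt\'arik \cite{SKR} derived the same effect from the Chambolle--Pock method \cite{CP}. In their scheme each client approximates a proximal step with a large stepsize. It runs a fixed number of iterations of a method designed to make the \emph{gradient} small, and an explicit step from the resulting point lets the outer method absorb the error.

What matters for us is that the outer square-root speedup rests on strong monotonicity and cocoercivity of the gradient. Function values play no role in it.

\subsection{Related work}

\paragraph{Splitting.} Douglas--Rachford splitting has a square-root rate for strongly monotone cocoercive operators \cite{Giselsson}. Zhang et al.\ \cite{VIP} obtain this rate for federated variational inequalities with ProxSkip. Applied to \eqref{eq:main} with exact operators and $C_i\succeq\nu I$ for every $i$, these results give $\widetilde\cO(\mu^{-1/2})$ rounds. Apart from the trivial bound $d$, this is the best earlier bound that we know of. Related local subproblems appear in \cite{FedSplit,5GCS}. Our outer step has the predictor--corrector form of \cite{CT}, and our error criterion is of the type introduced in \cite{SS}.

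\paragraph{Preconditioning.} Preconditioning TD by the feature covariance is classical \cite{NB}. Subsampled preconditioners are standard for symmetric problems \cite{DiSCO,Falkon}. For symmetric matrices of bounded trace, conjugate gradients already has a cube-root iteration bound \cite{SW}. Theorem~\ref{thm:nolocal} shows that this fact does not extend to TD matrices.

\paragraph{Lower bounds.} Arjevani and Shamir \cite{AS} prove round lower bounds for minimization under a span assumption. We instead adapt the rotational-invariance arguments used for matrix-vector queries in \cite{BHSW,SWYZ}. Salgia and Chi \cite{SC} show that a class of federated Q-learning methods needs about $H$ rounds to obtain a speedup. Their result concerns control in the sup norm and does not apply to \eqref{eq:main}.

\section{Summary of Contributions}

\begin{table}[t]
\centering\small
\caption{Rounds for problem \eqref{eq:main}, without constants and logarithms.}\label{tab}
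\begin{tabular}{lll}
\toprule
Result & Rounds & Setting\\
\midrule
Local TD with averaging \cite{Doan,Mangold} & polynomial in $1/\varepsilon$ & samples\\
SCAFFLSA \cite{Mangold} & $\mu^{-1}$ or more & samples, linear speedup\\
Splitting, ProxSkip \cite{Giselsson,VIP} & $\mu^{-1/2}$ & exact operators, all $C_i\succeq\nu I$\\
Theorems \ref{thm:upper} and \ref{thm:samples} & $\sqrt H+(n\mu)^{-1/3}$ & samples, linear speedup\\
\midrule
Lower bound, Theorem \ref{thm:lower} & $\min\{d,(n\mu)^{-1/3}\}$ & coordinate-free protocols\\
Lower bound, Theorem \ref{thm:nolocal} & $\min\{d,H\}$ & products with $A$, $A^\top$ only\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares our results with earlier ones.

\subsection{A faster method with linear speedup}
Algorithm~\ref{alg} needs $\widetilde\cO(\sqrt H+(n\mu)^{-1/3})$ rounds. Both terms are at most $\mu^{-1/2}=\sqrt{H/\nu}$, and no measure of heterogeneity enters the bound. With Markovian data of mixing time $\tau$, the leading term in the number of samples per client is $\tau/(n\mu^2\varepsilon^2)$.

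\subsection{A matching lower bound}
The exponent $1/3$ is optimal among coordinate-free protocols, even with unlimited samples and local computation. Up to logarithms, the bounds match in the worst case over $n$, and also for each $n$ with $2\le n\le\sqrt{1-\gamma}/\nu$. For larger $n$ we do not determine the exact dependence on $n$.

\subsection{Local steps are necessary}
Take two clients and let $d$ and $1/\nu$ be of order $H$. Methods without local steps then need $\Omega(H)$ rounds, while the optimal number is $\widetilde\Theta(H^{2/3})$. Smooth strongly convex minimization has no such gap in the model of \cite{AS}, where accelerated gradient descent is already optimal for unrelated local functions.

\section{From Proximal Steps to Local Resolvents}

Introducing one dual variable per client, we write \eqref{eq:main} as
\[
y_i=A_ix-b_i\quad(i=1,\dots,n),\qquad \bar y=0 ,
\]
where a bar denotes the average over clients. Three changes to the scheme of \cite{SKR} lead to our method.

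\subsection{Each client uses its own metric}
The matrix $A_i$ is not symmetric, but it is cocoercive in the metric
\[
M_i=C_i+\lambda I
\]
for every $\lambda>0$ (Lemma~\ref{lem:coco}). For $\lambda\ge\nu$, the average $A$ is strongly monotone in the metric $M=C+\lambda I$, with modulus of order $\mu/\lambda$. A primal-dual method in these metrics should therefore need about $\sqrt{\lambda/\mu}$ rounds.

The server never needs the individual $M_i$. A constant-factor approximation of $M$ is enough, and about $1/\lambda$ random feature vectors provide one. Collecting them takes about $1/(n\lambda)$ rounds. Balancing the two costs gives the cube root.

\subsection{An anchor supplies local strong monotonicity}
Only the average $A$ is strongly monotone. We therefore work in epochs. In each epoch we add a small multiple of $M_i(x-z)$ to the $i$th operator, where $z$ is the iterate at the start of the epoch. An epoch is thus one inexact proximal-point step \cite{Rockafellar}.

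\subsection{Halpern iteration makes the residual small}
The inner methods of \cite{SKR} require a potential. We replace them by Halpern's iteration, which has a guarantee of the same form.

\begin{lemma}[Lieder \cite{Lieder}]\label{lem:halpern}
Let $\mathcal T$ be a nonexpansive map on a Hilbert space with a fixed point $u^\star$, and let $u^{j+1}=\frac1{j+2}u^0+\frac{j+1}{j+2}\mathcal T(u^j)$. Then $\|u^T-\mathcal T(u^T)\|\le\frac{2}{T+1}\|u^0-u^\star\|$.
\end{lemma}

\section{Primal-Dual TD with Inexact Resolvents (Algorithm~\ref{alg})}

Given an accuracy $\varepsilon$ and a failure probability $\delta$, both in $(0,\frac12]$, set
\begin{gather}
\lambda=\max\{\nu,\ \mu^{1/3}n^{-2/3}\},\qquad \alpha=\frac{\mu}{4\lambda},\qquad \eta=\frac1{\sqrt\alpha}=2\max\{\sqrt H,\ (n\mu)^{-1/3}\},\label{eq:par}\\
k=\Big\lceil\frac{10\log(2d/\delta)}{n\lambda}\Big\rceil,\qquad T=\lceil16\eta\rceil,\qquad R=\lceil1120\eta\rceil,\qquad E=\Big\lceil4\log\frac{3\eta}{\varepsilon}\Big\rceil .\notag
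\end{gather}
Note that $\alpha\le\frac14$ and $\eta\ge2$. We have not optimized the constants.

\begin{algorithm}[h]
\caption{Primal-Dual TD with Inexact Resolvents}\label{alg}
\begin{algorithmic}[1]
\State Client $i$ sends $y_i=-b_i$ and $k$ independent draws $\psi_{i1},\dots,\psi_{ik}$ of its feature vector $\phi$
\State Server sets $x=0$ and $Q=4\big(\frac1{nk}\sum_{i,j}\psi_{ij}\psi_{ij}^\top+\lambda I\big)$
\For{$E$ epochs}
\State Server broadcasts $z=x$; client $i$ defines $G_i(u)=A_iu-b_i+\alpha M_i(u-z)$
\For{$R$ rounds}
\State Server broadcasts $\tilde x=x-\eta Q^{-1}\bar y$
\State Client $i$ obtains $\hat x_i$ by $T$ Halpern steps from $\tilde x$ with the map
\[
\mathcal T_i(u)=u-\tfrac1{2\eta}M_i^{-1}\rho_i(u),\qquad \rho_i(u)=M_i(u-\tilde x)+\eta\,(G_i(u)-y_i)
\]
\State Client $i$ sets $g_i=G_i(\hat x_i)$ and $y_i\gets y_i+\frac1\eta M_i(\tilde x-\hat x_i)$, and sends $g_i$ and $y_i$
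\State Server sets $x\gets x-\eta Q^{-1}\bar g$
\EndFor
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

A local step is a batch TD update preconditioned by the fixed matrix $M_i$. Unlike plain TD, the method stores $d\times d$ matrices.

\subsection{The method converges at an accelerated rate}

We first suppose that client $i$ can compute the expectations \eqref{eq:data}.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:bounded} and \ref{as:cover} hold. With probability at least $1-\delta$, Algorithm~\ref{alg} returns an $\varepsilon$-solution. It uses
\begin{equation}\label{eq:rounds}
\cO\left(\Big(\sqrt H+(n\mu)^{-1/3}\Big)\log\frac1{\mu\varepsilon\delta}\right)
\end{equation}
rounds, with $\cO(\sqrt H+(n\mu)^{-1/3})$ local steps per round.
\end{theorem}

Appendix~\ref{app:upper} proves a more general statement that tolerates a small violation of stationarity. This lets us run the method on data.

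\subsection{Linear speedup from Markovian samples}

\begin{assumption}\label{as:mix}
Client $i$ observes a stationary trajectory $s_0,\dots,s_m$ of its chain with the associated rewards, independently of the other clients. There is an integer $\tau\geq1$ such that $\|p_i^t(s,\cdot)-\pi_i\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}$ for all $i,s,t$.
\end{assumption}

\begin{theorem}\label{thm:samples}
Let Assumptions \ref{as:bounded}--\ref{as:mix} hold, and let
\[
m\ge\max\left\{\frac{360^2\,\tau\log(2/\delta)}{n\mu^2\varepsilon^2},\ \frac4\mu,\ \tau\right\}.
\]
Run Algorithm~\ref{alg} with accuracy $\varepsilon\sqrt\mu/4$, with each client using the empirical law of its $m$ transitions. The number of rounds is \eqref{eq:rounds}, and with probability at least $1-2\delta$ the output satisfies $\|x-x^\star\|\le\varepsilon(1+\|x^\star\|)$.

If the transitions are instead drawn independently, as in \cite{Mangold}, the same holds with $\tau=1$ and probability at least $1-3\delta$, provided also that $m\ge64\mu^{-2}\log(2n/\delta)$.
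\end{theorem}

The proof is in Appendix~\ref{app:samples}. It shows that the iterates converge linearly to the least-squares TD estimator \cite{BB} of the pooled data. Federation therefore costs nothing statistically relative to that estimator.

\section{Lower Bounds}

\subsection{The cube root is optimal}

A single real number can encode a whole matrix, so a lower bound must restrict the messages in some way. We only ask that the clients have no preferred basis.

The \emph{environment} of client $i$ is the law of its stationary sequence of features and rewards. Its \emph{rule} is the conditional law of the next vector it sends, given its environment and the vectors it has exchanged with the server so far. Private samples, randomness and memory are absorbed into this conditional law.

\begin{definition}
A protocol is \emph{coordinate-free} if the following holds for every client and every orthogonal matrix $U$: applying $U$ to the client's features and to all vectors it has exchanged transforms the law of its next vector by $U$. The server may be an arbitrary randomized algorithm.
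\end{definition}

Clients may know their environments exactly, solve linear systems, compute eigenvectors, or send raw features. Local TD, SCAFFLSA, ProxSkip (for each outcome of its coins) and Algorithm~\ref{alg} are coordinate-free. So is the $d$-round protocol, with the server supplying the basis vectors. Coordinatewise quantization is not.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $n\ge2$, $\gamma\in[0,1)$ and $d\nu\le\frac14$. Any coordinate-free protocol that returns a $\frac12$-solution with probability at least $\frac23$ on every instance satisfying Assumptions \ref{as:bounded} and \ref{as:cover} uses, in the worst case, at least
\[
c\min\{d,(n\mu)^{-1/3}\}-1
\]
rounds.
\end{theorem}

\begin{corollary}
Let $d\nu\le\frac14$. Up to logarithmic factors, the round complexity of \eqref{eq:main} for coordinate-free protocols is
\begin{itemize}
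\item[(i)] $\min\{d,\mu^{-1/3}\}$ for $n=2$, and also in the worst case over $n$;
\item[(ii)] $\min\{d,(n\mu)^{-1/3}\}$ for every $n$ with $2\le n\le\sqrt{1-\gamma}/\nu$.
\end{itemize}
\end{corollary}

\begin{proof}
At least one round is always needed, so Theorem~\ref{thm:lower} gives the lower bounds. For the upper bounds, use the better of Algorithm~\ref{alg} and the $d$-round protocol. In case (i), $\min\{d,\sqrt H\}\le(dH)^{1/3}\le\mu^{-1/3}$. In case (ii), $\sqrt H\le(n\mu)^{-1/3}$.
\end{proof}

\subsection{The rate is unattainable without local steps}

A method that synchronizes after every expected TD update sees the dynamics only through products with $A$. The next result covers all such methods, with any form of momentum or Krylov acceleration. It also allows products with $A^\top$ and free knowledge of $C$.

\begin{theorem}\label{thm:nolocal}
There is a universal $c>0$ with the following property. Let $d\nu\le1$. Suppose that a randomized algorithm knows $b$ and $C$, accesses $A$ only through products $Av$ and $A^\top v$, and returns a $\frac12$-solution with probability at least $\frac23$ on every instance. Then it makes, in the worst case, at least $c\min\{d,H\}-1$ products.
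\end{theorem}

Both lower bounds are proved in Appendix~\ref{app:lower}.

\clearpage
\part*{Appendix}
\appendix

\section{Analysis of Algorithm~\ref{alg}}\label{app:upper}

In this section, $\E_i$ refers to any law of a triple $(\phi,\phi',r)$ with $\|\phi\|,\|\phi'\|,|r|\le1$. The matrices and $x^\star$ are defined by \eqref{eq:data} and \eqref{eq:main}. We call these laws \emph{regular} if
\begin{align}
\E_i[\phi'\phi'^\top]&\preceq C_i+\tfrac\mu4I&&\text{for all }i,\tag{R1}\label{R1}\\
v^\top Av&\ge\tfrac12\max\{v^\top Cv/H,\ \mu\|v\|^2\}&&\text{for all }v.\tag{R2}\label{R2}
\end{align}
The true laws are regular by stationarity and \eqref{eq:norms}. We write $\|\cdot\|_i$ and $\|\cdot\|_{i*}$ for the norms of $M_i$ and $M_i^{-1}$, and $B_i=A_i+\alpha M_i$ for the linear part of $G_i$.

\subsection{Three lemmas}

The first lemma contains everything we use about the structure of TD.

\begin{lemma}\label{lem:coco}
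For regular laws and all $v\in\R^d$,
\begin{gather}
\alpha\|v\|_i^2\le2v^\top B_iv,\qquad \|B_iv\|_{i*}^2\le3v^\top B_iv,\label{eq:local}\\
\alpha\|v\|_M^2\le\|v\|_A^2\le3\|v\|_M^2,\qquad \avg\|A_iv\|_{i*}^2\le3\|v\|_A^2.\label{eq:global}
\end{gather}
\end{lemma}

\begin{proof}
Let $p=\phi^\top v$ and $q=\phi'^\top v$. For every $u$,
\[
u^\top A_iv=\E_i[(\phi^\top u)(p-\gamma q)]\le\|u\|_i\sqrt{\E_i(p-\gamma q)^2}.
\]
We have $(p-\gamma q)^2=2p(p-\gamma q)+\gamma^2q^2-p^2$. By \eqref{R1}, $\E_i[\gamma^2q^2-p^2]\le\frac\mu4\|v\|^2=\alpha\lambda\|v\|^2\le\alpha\|v\|_i^2$. Hence
\begin{equation}\label{eq:coco}
\|A_iv\|_{i*}^2\le2v^\top A_iv+\alpha\|v\|_i^2 .
\end{equation}
Equivalently, $\|A_iv\|_{i*}^2+\alpha\|v\|_i^2\le2v^\top B_iv$. This gives the first part of \eqref{eq:local}. The second follows from $\alpha\le\frac14$ and
\[
\|B_iv\|_{i*}^2\le(\|A_iv\|_{i*}+\alpha\|v\|_i)^2\le(1+\alpha)(\|A_iv\|_{i*}^2+\alpha\|v\|_i^2).
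\]
By \eqref{R2} and $H=\nu/\mu\le\lambda/\mu$, we have $\|v\|_M^2\le(2H+2\lambda/\mu)\|v\|_A^2\le\|v\|_A^2/\alpha$. Averaging \eqref{eq:coco} now gives the last inequality in \eqref{eq:global}. Finally, $\|v\|_A^2\le\avg\|v\|_i\|A_iv\|_{i*}\le\sqrt3\|v\|_M\|v\|_A$.
\end{proof}

The second lemma shows that the server's metric is accurate enough.

\begin{lemma}\label{lem:Q}
With probability at least $1-\delta$, we have $2M\preceq Q\preceq6M$.
\end{lemma}

\begin{proof}
The matrix Bernstein inequality \cite{Tropp} states that independent, centered, symmetric $d\times d$ matrices with $\|X_l\|\le L$ and $\|\sum_l\E X_l^2\|\le\sigma^2$ satisfy
\[
\Prob\Big(\Big\|\sum\nolimits_lX_l\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{\sigma^2+Lt/3}\Big).
\]
Put $w_{ij}=M^{-1/2}\psi_{ij}$ and $X_{ij}=(w_{ij}w_{ij}^\top-\E w_{ij}w_{ij}^\top)/(nk)$. Since $\|w_{ij}\|^2\le1/\lambda$ and $\frac1{nk}\sum_{i,j}\E w_{ij}w_{ij}^\top\preceq I$, we may take $L=\sigma^2=1/(nk\lambda)$. Moreover, $\sum_{i,j}X_{ij}=\frac14M^{-1/2}QM^{-1/2}-I$. For $t=\frac12$ the failure probability is at most $2de^{-nk\lambda/10}\le\delta$.
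\end{proof}

The third lemma turns a fixed number of local steps into a relative error bound. In it, $y_i$ is the dual variable before its update.

\begin{lemma}\label{lem:inner}
For regular laws, every round satisfies
\[
\|\rho_i(\hat x_i)\|_{i*}\le\tfrac12\eta\|g_i-y_i\|_{i*},\qquad \|\tilde x-\hat x_i\|_i\le\tfrac32\eta\|g_i-y_i\|_{i*}.
\]
\end{lemma}

\begin{proof}
The linear part of $\rho_i$ is $N=M_i+\eta B_i$. By \eqref{eq:local}, $v^\top Nv\ge\|v\|_i^2$ and
\[
\|Nv\|_{i*}^2\le(1+3\eta)\big(\|v\|_i^2+\tfrac\eta3\|B_iv\|_{i*}^2\big)\le4\eta\,v^\top Nv .
\]
The first inequality shows that $\rho_i$ has a unique zero $u^\star$ and that $\|\hat x_i-u^\star\|_i\le e$, where $e=\|\rho_i(\hat x_i)\|_{i*}$. The second gives
\[
\|v-\tfrac1{2\eta}M_i^{-1}Nv\|_i^2=\|v\|_i^2-\tfrac1\eta v^\top Nv+\tfrac1{4\eta^2}\|Nv\|_{i*}^2\le\|v\|_i^2 ,
\]
so $\mathcal T_i$ is nonexpansive in $\|\cdot\|_i$.

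Let $a=\eta\|g_i-y_i\|_{i*}$. The definition of $\rho_i$ gives $\|\tilde x-\hat x_i\|_i\le e+a$. By Lemma~\ref{lem:halpern},
\[
e\le\frac{4\eta}{T+1}\|\tilde x-u^\star\|_i\le\frac14(2e+a).
\]
Thus $e\le a/2$, and both claims follow.
\end{proof}

\subsection{Progress in one round and in one epoch}

In this subsection the laws are regular and $2M\preceq Q\preceq6M$. For $w=(x,y_1,\dots,y_n)$, define
\[
\|w\|_\circ^2=\|x\|_Q^2+\frac{\eta^2}n\sum_{i=1}^n\|y_i\|_{i*}^2 .
\]
For an anchor $z$, let $x_z$ be the zero of $\avg G_i$, and put $w_z=(x_z,G_1(x_z),\dots,G_n(x_z))$.

\begin{lemma}\label{lem:round}
One round maps $w$ to a point $w^+$ with $\|w^+-w_z\|_\circ^2\le\big(1-\frac1{112\eta}\big)\|w-w_z\|_\circ^2$.
\end{lemma}

\begin{proof}
Subtract $x_z$ from $x,\tilde x,\hat x_i$, and subtract $G_i(x_z)$ from $y_i,g_i$. The vectors $G_i(x_z)$ average to zero, so the updates keep their form. We may thus assume that $w_z=0$ and $g_i=B_i\hat x_i$. Put
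\[
S=\frac{\eta^2}n\sum_{i=1}^n\|g_i-y_i\|_{i*}^2,\qquad W=\avg\hat x_i^\top B_i\hat x_i\ \ge 0 .
\]
We use the identity $\|a^+\|^2=\|a\|^2+2\langle a^+-a,c\rangle+\|a^+-c\|^2-\|a-c\|^2$, first with $c=\tilde x$ and then with $c=g_i$. Since $\eta(g_i-y_i^+)=\rho_i(\hat x_i)$, it gives
\begin{align*}
\|x^+\|_Q^2&=\|x\|_Q^2-2\eta\,\bar g^\top\tilde x+\eta^2\|\bar g-\bar y\|_{Q^{-1}}^2-\|x-\tilde x\|_Q^2,\\
\eta^2\|y_i^+\|_{i*}^2&=\eta^2\|y_i\|_{i*}^2+2\eta\,g_i^\top(\tilde x-\hat x_i)+\|\rho_i(\hat x_i)\|_{i*}^2-\eta^2\|g_i-y_i\|_{i*}^2 .
\end{align*}
By Cauchy--Schwarz, $\eta\,u^\top(\bar g-\bar y)\le\|u\|_M\sqrt S$ for every $u$. Since $Q\succeq2M$, this implies $\eta^2\|\bar g-\bar y\|^2_{Q^{-1}}\le S/2$. By Lemma~\ref{lem:inner}, the squared residuals average to at most $S/4$. Adding the first identity to the average of the second cancels the terms $2\eta\,\bar g^\top\tilde x$, and we obtain
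\[
\|w^+\|_\circ^2\le\|w\|_\circ^2-\Gamma,\qquad \Gamma=2\eta W+\|x-\tilde x\|_Q^2+S/4 .
\]

It remains to bound $\|w\|_\circ^2$ by $\Gamma$. By \eqref{eq:local} and Lemma~\ref{lem:inner},
\begin{gather*}
\|\tilde x\|_M^2\le\frac2n\sum_{i=1}^n\big(\|\hat x_i\|_i^2+\|\tilde x-\hat x_i\|_i^2\big)\le4\eta^2W+\tfrac92S,\\
\frac{\eta^2}n\sum_{i=1}^n\|y_i\|_{i*}^2\le\frac{2\eta^2}n\sum_{i=1}^n\|g_i\|_{i*}^2+2S\le6\eta^2W+2S .
\end{gather*}
Also $\|x\|_Q^2\le2\|x-\tilde x\|_Q^2+12\|\tilde x\|_M^2$. Using $\eta\ge2$, we conclude that
\[
\|w\|_\circ^2\le2\|x-\tilde x\|_Q^2+54\eta^2W+56S\le112\eta\,\Gamma .\qedhere
\]
\end{proof}

Let $w^\star=(x^\star,A_1x^\star-b_1,\dots,A_nx^\star-b_n)$, and define the Lyapunov function
\[
\Delta(w)=12\|x-x^\star\|_M+\|w-w^\star\|_\circ .
\]

\begin{lemma}\label{lem:epoch}
Each epoch multiplies $\Delta$ by at most $3/4$.
\end{lemma}

\begin{proof}
Let $w$ be the state at the start of the epoch, so that $z=x$. Put $f=z-x^\star$, $e=x_z-x^\star$, $p=\|f\|_M$ and $q=\|w-w^\star\|_\circ$. Note that $p\le q$.

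The definition of $x_z$ reads $(A+\alpha M)e=\alpha Mf$. By \eqref{eq:global},
\[
2\alpha\|e\|_M^2\le\avg e^\top B_ie=\alpha\,e^\top Mf .
\]
Hence $\|e\|_M\le p/2$, and \eqref{eq:local} gives $\avg\|B_ie\|_{i*}^2\le\frac32\alpha p^2$. The $i$th dual component of $w_z-w^\star$ is $B_ie-\alpha M_if$. Therefore
\[
\|w_z-w^\star\|_\circ^2\le\tfrac64p^2+\big(\sqrt{3/2}+\sqrt\alpha\big)^2p^2\le9p^2 .
\]
It follows that $\|w-w_z\|_\circ\le4q$. By Lemma~\ref{lem:round} and the choice of $R$, the final state $w'$ of the epoch satisfies $\|w'-w_z\|_\circ\le4\theta q$ with $\theta=\exp(-5)$. Thus
\[
\Delta(w')\le12\big(\tfrac p2+4\theta q\big)+3p+4\theta q=9p+52\theta q\le\tfrac34(12p+q).\qedhere
\]
\end{proof}

\subsection{Main result}

\begin{theorem}[General version of Theorem~\ref{thm:upper}]\label{thm:formal}
For regular laws, Algorithm~\ref{alg} returns an $\varepsilon$-solution with probability at least $1-\delta$, using at most $1+k+ER$ rounds.
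\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:Q}. Initially, $w-w^\star=-(x^\star,A_1x^\star,\dots,A_nx^\star)$. By \eqref{eq:global}, $\|x^\star\|_M\le\eta\|x^\star\|_A$ and $\|w-w^\star\|_\circ^2\le(6+3)\eta^2\|x^\star\|_A^2$. So the initial value of $\Delta$ is at most $15\eta\|x^\star\|_A$. By \eqref{eq:global} and Lemma~\ref{lem:epoch}, the output satisfies
\[
\|x-x^\star\|_A\le\frac{\sqrt3}{12}\Big(\frac34\Big)^E15\eta\|x^\star\|_A\le\varepsilon\|x^\star\|_A .
\]
Line 1 takes at most $1+k$ rounds, and each anchor is sent together with the first $\tilde x$ of its epoch.
\end{proof}

Theorem~\ref{thm:upper} follows from \eqref{eq:par}, since $1/(n\lambda)\le(n\mu)^{-1/3}$, $d\le1/\mu$ and $\eta\le2/\sqrt\mu$.

\section{Proof of Theorem~\ref{thm:samples}}\label{app:samples}

We use Pinelis's inequality \cite{Pinelis}: a martingale in a Hilbert space that starts at zero and has $N$ increments of norm at most $L$ ends with norm at least $t$ with probability at most $2\exp(-t^2/(2NL^2))$. Hats denote empirical quantities.

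\paragraph{Concentration.} For a transition $(s_t,s_{t+1})$ of client $i$, let
\[
h_{it}=\big(\phi(\phi-\gamma\phi')^\top-A_i,\ \ \phi\phi^\top-C_i,\ \ r\phi-b_i\big).
\]
It has mean zero, and its Euclidean (Frobenius) norm is at most $2\sqrt6\le5$. By Assumption~\ref{as:mix},
\[
\sum_{t\ge t_0}\big\|\E[h_{it}\mid s_0,\dots,s_{t_0}]\big\|\le\sum_{j\ge0}10\cdot2^{-\lfloor j/\tau\rfloor}=20\tau .
\]
Reveal the trajectories one client at a time, in blocks of $\tau$ states, and consider the Doob martingale of $\sum_{i,t}h_{it}$. An increment consists of at most $\tau$ newly determined terms and the difference of two conditional expectations of the remaining terms. Its norm is therefore at most $5\tau+40\tau$. Since $m\ge\tau$, there are at most $2nm/\tau$ increments. With probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\max\big\{\|\hat A-A\|,\ \|\hat C-C\|,\ \|\hat b-b\|\big\}\le90\sqrt{\frac{\tau\log(2/\delta)}{nm}}\le\frac{\mu\varepsilon}4 .
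\end{equation}
For independent transitions, \eqref{eq:conc} follows directly from Pinelis's inequality.

\paragraph{The empirical laws are regular.} Along a trajectory, the empirical mean of $\phi'\phi'^\top-\phi\phi^\top$ telescopes to
\[
\tfrac1m\big(\phi(s_m)\phi(s_m)^\top-\phi(s_0)\phi(s_0)^\top\big)\preceq\tfrac\mu4I ,
\]
which is \eqref{R1}. For independent transitions, the matrices $\phi'\phi'^\top-\phi\phi^\top$ are centered and have Frobenius norm at most $\sqrt2$. In that case \eqref{R1} fails with probability at most $2n\exp(-m\mu^2/64)\le\delta$.

By \eqref{eq:norms} and \eqref{eq:conc}, $v^\top\hat Av\ge\frac34v^\top Av$ for all $v$, and $\hat C\preceq\frac54C$. Together with \eqref{eq:norms}, these give \eqref{R2}.

\paragraph{The error.} Let $x_{\rm LS}=\hat A^{-1}\hat b$. Then
\[
\|x_{\rm LS}-x^\star\|\le\frac4{3\mu}\|\hat b-\hat Ax^\star\|\le\frac\varepsilon3(1+\|x^\star\|).
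\]
Apply Theorem~\ref{thm:formal} conditionally on the data. Since $\frac34\mu\|v\|^2\le\|v\|_{\hat A}^2\le2\|v\|^2$, with conditional probability at least $1-\delta$ we have
\[
\|x-x_{\rm LS}\|\le\sqrt{\frac8{3\mu}}\cdot\frac{\varepsilon\sqrt\mu}4\cdot\frac43(1+\|x^\star\|)\le\frac{2\varepsilon}3(1+\|x^\star\|).
\]
Adding the two bounds completes the proof. \qed

\section{Analysis of the Lower Bounds}\label{app:lower}

We use the following fact twice. If $z$ is uniform on the unit sphere of $\R^D$ and $D\ge3$, then the density of $z_1$ is at most $\sqrt{D/(2\pi)}$. Hence
\begin{equation}\label{eq:sphere}
\Prob\big(z_1^2\ge1/(100D)\big)\ge0.9 .
\end{equation}
We identify $\R^D$ with the span of the first $D$ coordinates of $\R^d$. All projections are orthogonal.

\subsection{The hard environments}

Let $D\le d$ be even with $D\ge16$, and let $P$ be a projection of $\R^d$ of rank at most $D/2$. We define a chain with states $(\xi,\zeta)$ as follows.
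\begin{itemize}
\item The vector $\xi$ lies on the sphere of radius $\sqrt d$ in $\R^d$. At each step it is kept with probability $\gamma$, and otherwise redrawn uniformly.
\item The vector $\zeta$ is redrawn independently at each step, uniformly from the sphere of radius $\sqrt{\operatorname{rank}P}$ in the range of $P$.
\item The features are $\phi=\sqrt\nu\,\xi+\zeta/\sqrt{2D}$, and the reward is $r=\xi_1/\sqrt d$.
\end{itemize}
Call this environment $\mathrm{Env}(P)$. Since $d\nu\le\frac14$, we have $\|\phi\|\le1$. For $P=P_i$, direct computation gives
\[
C_i=\nu I+\frac{P_i}{2D},\qquad A_i=(1-\gamma^2)\nu I+\frac{P_i}{2D},\qquad b_i=\sqrt{\nu/d}\;e_1 .
\]
If $U$ is orthogonal and $Ue_1=e_1$, then applying $U$ to the features turns $\mathrm{Env}(P)$ into $\mathrm{Env}(UPU^\top)$.

We set $P_i=0$ for $i\ge3$, and let $P_1,P_2$ be independent uniformly random projections of $\R^D$. The rank of $P_2$ is $D/2$. The rank of $P_1$ is $D/2-1$ under the law $\Prob_0$, and $D/2$ under the law $\Prob_1$. A \emph{query algorithm} is a randomized algorithm that knows $P_2$ and adaptively requests products $P_1v$.

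\subsection{Two lemmas}

The first lemma reduces protocols to query algorithms.

\begin{lemma}\label{lem:sim}
Consider a coordinate-free protocol with $K$ rounds, where $4K+2\le D/4$. There is a query algorithm with at most $4K+1$ queries, well defined under both laws, whose output under $\Prob_0$ has the same joint law with $(P_1,P_2)$ as the output of the protocol.
\end{lemma}

\begin{proof}
The algorithm runs the server and clients $2,\dots,n$ itself. To simulate client 1, it maintains the span $\cU$ of all its queries and their answers. This subspace is invariant under $P_1$, and $P_1$ is known on it. The algorithm queries $e_1$ and every vector sent to client 1.

To produce a vector sent by client 1, it picks a projection $P'$ of $\R^d$ of rank $D/2-1$ that agrees with $P_1$ on $\cU$. This is possible under both laws, because the rank and the nullity of $P_1$ on $\cU$ are at most $D/4$. It samples $v'$ from the client's rule in $\mathrm{Env}(P')$ and writes
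\[
v'=v_0+v_++v_-,\qquad v_0\in\cU,\quad v_+\in\cU^\perp\cap\operatorname{range}P',\quad v_-\in\cU^\perp\cap\ker P' .
\]
It then draws a standard Gaussian vector $g$ in $\cU^\perp$, queries it, and uses the message
\[
v=v_0+\|v_+\|\frac{P_1g}{\|P_1g\|}+\|v_-\|\frac{g-P_1g}{\|g-P_1g\|}.
\]
This message lies in the enlarged $\cU$. So $\cU$ always contains $e_1$ and all vectors exchanged with client 1.

Under $\Prob_0$, the projections $P'$ and $P_1$ have equal rank. Let $U$ be uniform among the orthogonal maps that fix $\cU$ pointwise and satisfy $UP'U^\top=P_1$, independently of $v'$. Since the protocol is coordinate-free, $Uv'$ has the law of the true message. Given $v'$, the vectors $Uv_+$ and $Uv_-$ have independent uniform directions in $\cU^\perp\cap\operatorname{range}P_1$ and $\cU^\perp\cap\ker P_1$. The same is true of $P_1g$ and $g-P_1g$. Hence $v$ has the law of $Uv'$.
\end{proof}

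The second lemma shows that few queries cannot tell the two laws apart.

\begin{lemma}\label{lem:kl}
For a query algorithm with $q\le D/4$ queries, the Kullback--Leibler divergence of the law of its view under $\Prob_0$ from that under $\Prob_1$ is at most $16q/D$.
\end{lemma}

\begin{proof}
We may assume that each query is a unit vector of $\R^D$ orthogonal to the span $\cU$ of the earlier queries and answers. Let $\ell=\operatorname{rank}P_1$. We claim that after $j$ queries, $\dim\cU=2j$ and, given the view, the restriction of $P_1$ to $\cU^\perp\cap\R^D$ is a uniform projection of rank $\ell-j$.

Suppose that this holds for $j$. The next answer is
\[
P_1v=\beta v+\sqrt{\beta(1-\beta)}\,u,\qquad \beta\sim\mathrm{Beta}\Big(\frac{\ell-j}2,\frac{D-\ell-j}2\Big),
\]
where $u$ is an independent uniform unit vector of $\R^D$ orthogonal to $\cU$ and $v$. The plane spanned by $v$ and $u$ is invariant, and $P_1$ has rank one on it. The conditional law of $P_1$ is invariant under orthogonal maps of $\R^D$ that fix $\cU$, $v$ and $u$. This proves the claim for $j+1$.

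Only the law of $\beta$ depends on $\ell$. With $a=(D/2-j)/2\ge D/8$, it is $\mathrm{Beta}(a-\frac12,a+\frac12)$ under $\Prob_0$ and $\mathrm{Beta}(a,a)$ under $\Prob_1$. Let $\mathrm B$ be the beta function. Log-convexity of the gamma function gives $\mathrm B(a,a)\le\mathrm B(a-\frac12,a+\frac12)$, so
\[
1+\chi^2=\frac{\mathrm B(a-1,a+1)\,\mathrm B(a,a)}{\mathrm B(a-\frac12,a+\frac12)^2}\le\frac{\mathrm B(a-1,a+1)}{\mathrm B(a,a)}=\frac a{a-1}.
\]
Each query therefore contributes at most $1/(a-1)\le16/D$ to the divergence. The chain rule completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $D$ be the largest even integer not exceeding $\min\{d,(n\mu)^{-1/3}/100\}$. If $D<16$, the claim is vacuous for small $c$. Suppose that the protocol has $K$ rounds. We show that $4K+2\ge D/40$, which implies the theorem. We may assume that $4K+2\le D/4$.

Run the algorithm of Lemma~\ref{lem:sim}, and let $x$ be its output. After one more query, its view determines whether the event
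\[
\mathcal E=\big\{x_1^2>900D\;x^\top(P_1+P_2)x\big\}
\]
occurs.

\paragraph{Showing that $\mathcal E$ is likely under $\Prob_0$.} Here $A=(1-\gamma^2)\nu I+(P_1+P_2)/(2nD)$ is symmetric. The kernel of $P_1+P_2$ contains a uniformly distributed unit vector $z\in\R^D$. Since $(1-\gamma^2)\nu\le2\mu$,
\[
\|x^\star\|_A^2=b^\top A^{-1}b\ge\frac{\|b\|^2z_1^2}{2\mu}.
\]
A $\frac12$-solution $x$ is nonzero and makes an angle of at most $\pi/6$ with $x^\star$ in the inner product of $A$. Hence $\|b\|^2x_1^2=(x^\top Ax^\star)^2\ge\frac34\|x\|_A^2\|x^\star\|_A^2>0$. On the event in \eqref{eq:sphere}, using $n\mu\le10^{-6}D^{-3}$, we get
\[
x_1^2\ge\frac{3z_1^2}{16nD\mu}\,x^\top(P_1+P_2)x\ge1875D\;x^\top(P_1+P_2)x .
\]
Thus $\Prob_0(\mathcal E)\ge\frac23-0.1$.

\paragraph{Showing that $\mathcal E$ is unlikely under $\Prob_1$.} Realize $P_1$ and $P_2$ as the projections onto the spans of the first and the last $D/2$ columns of a standard Gaussian $D\times D$ matrix $X$. Then $P_1+P_2\succeq XX^\top/\|X\|^2$ on $\R^D$. By Cauchy--Schwarz, every $x$ satisfies
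\[
x_1^2\le\|X\|^2\cdot e_1^\top(XX^\top)^{-1}e_1\cdot x^\top(P_1+P_2)x .
\]
The reciprocal of $e_1^\top(XX^\top)^{-1}e_1$ is the squared distance from the first row of $X$ to the span of the other rows. It has law $\chi_1^2$, so it is below $0.01$ with probability at most $0.08$. Also, $\Prob(\|X\|>3\sqrt D)\le e^{-D/2}\le0.02$ \cite{DS}. Thus $\Prob_1(\mathcal E)\le0.1$.

\paragraph{Conclusion.} The two views have total variation distance at least $0.46$. Pinsker's inequality and Lemma~\ref{lem:kl} give $16(4K+2)/D\ge2(0.46)^2>0.4$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:nolocal}}

Let $D$ be the largest even integer not exceeding $\min\{d,H/40000\}$. We may assume that $D\ge4$. Let $O$ be a Haar orthogonal matrix on $\R^D$, extended by the identity to $\R^d$.

All clients have the following environment. The state $\xi$ lies on the sphere of radius $\sqrt d$. It moves to $O^\top\xi$ with probability $\gamma$, and is otherwise redrawn uniformly. We take $\phi=\sqrt\nu\,\xi$ and $r=\xi_1/\sqrt d$. Then $C=\nu I$, $b=\sqrt{\nu/d}\,e_1$ and $A=\nu(I-\gamma^2O)$, so
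\[
Z:=d\,\|x^\star\|_A^2=e_1^\top(I-\gamma^2O)^{-1}e_1 .
\]
By the spectral theorem, $Z$ is a weighted average, over the eigenangles of $O$, of the positive function $F(\theta)=\operatorname{Re}\,(1-\gamma^2e^{\mathrm i\theta})^{-1}$. Expanding in a geometric series gives $\int_0^\pi F=\pi$.

\paragraph{The case $\det O=1$.} The $D/2$ eigenangles in $[0,\pi]$ of a Haar matrix in $SO(D)$ have intensity $\frac1\pi\big(1+2\sum_{j=1}^{D/2-1}\cos^2j\theta\big)\le D/\pi$ \cite[Chapter 3]{Meckes}. By invariance under conjugation, $\E Z\le\frac2D\cdot\frac D\pi\int_0^\pi F=2$. So $Z\le20$ with probability at least $0.9$.

\paragraph{The case $\det O=-1$.} Since $D$ is even, $O$ fixes a unit vector $z\in\R^D$, which we may take to be uniformly distributed. By \eqref{eq:sphere}, with probability at least $0.9$ we have $Z\ge z_1^2/(1-\gamma^2)\ge H/(200D)\ge200$.

\paragraph{Conclusion.} A $\frac12$-solution satisfies $Z/4\le d\|x\|_A^2\le9Z/4$. On the two events above, this quantity is at most $45$ and at least $50$, respectively. One more product therefore determines $\det O$ with probability at least $\frac23-0.1>\frac12$.

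On the other hand, $q\le D-1$ products with $O$ or $O^\top$ reveal only the restriction of $O$ to a subspace of $\R^D$ of dimension at most $q$. Multiply $O$ on the right by the reflection along a vector of $\R^D$ orthogonal to this subspace. This preserves the answers and the conditional Haar law, and it changes the sign of the determinant. So $\det O$ is independent of the view. The algorithm must therefore make at least $D-1$ products. \qed

\end{document}
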